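\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\d{\partial}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\fR{\mathfrak{R}}

\begin{document}

\title{Distributions of Consecutive Level Spacings and Their Ratio at Rational Dyson Index: Linear Equations over Painlev\'e V}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ratio of two consecutive level spacings is a standard probe of quantum chaos. For the bulk of the Gaussian unitary ensemble ($\beta=2$), Nishigaki determined its distribution, and the joint distribution of the two spacings, by a system of differential equations. We extend this result to the bulk limit $\mathrm{Sine}_\beta$ at every rational $\beta>0$ and to any number of consecutive spacings. Their joint density solves an explicit linear system of finite rank. The coefficients are built from the Painlev\'e V function of the sine kernel and from solutions of its linear problem, so that only one nonlinear equation occurs. For even $\beta$ the solution is singled out by an elementary leading term. For the other rational $\beta$ it is singled out by a truncated inclusion--exclusion series. That series involves finitely many correlation functions, which we do not evaluate.
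\end{abstract}

\noindent
{\it 1. Introduction.}
Oganesyan and Huse \cite{OH} proposed to detect many-body localization through the ratio of neighbouring level spacings, a statistic that can be measured without knowing the density of states. The usual benchmark is the $3\times3$ surmise of Ref.\,\cite{Atas}. Spectra between the ergodic and the localized regimes have also been compared with ensembles whose Dyson index $\beta$ is a continuous parameter \cite{BCG}. One would therefore like exact equations for the law of consecutive spacings beyond the classical values $\beta=1,2,4$.

For $\beta=2$, the law of one spacing was reduced to Painlev\'e V by Jimbo, Miwa, M\^ori and Sato \cite{JMMS}, and there are analogues for $\beta=1,4$ \cite{For}. Nishigaki \cite{N24} treated two consecutive spacings at $\beta=2$ by the method of Tracy and Widom \cite{TW}. He obtained a nonlinear system of ordinary differential equations (ODEs) for each value of the ratio, and later extended it to finite unitary matrices \cite{N25}. These results rest on a determinantal or Pfaffian structure.

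For other $\beta$, the exact results in the bulk closest to ours concern correlation functions. They include hypergeometric formulas \cite[Ch.\,13]{For} and ODEs for the pair correlation \cite{QV,Q6} at even $\beta$, and a probabilistic formula at all $\beta$ \cite{AN}. Holonomic systems for averaged powers of characteristic polynomials appear in Ref.\,\cite{BH}. Painlev\'e representations beyond the classical cases have been studied at the soft edge, for $\beta=6$ \cite{Rum,GIKM} and for even $\beta$ \cite{MP}. We know of no finite system in the literature for the joint law of two or more consecutive spacings at a nonclassical $\beta$. This article provides one for every rational $\beta=2p/q$ and any number of spacings.

The mechanism is the following. A suitable average over the circular $\beta$-ensemble, viewed as a function of a spectral parameter, jumps across the spectrum by a rational function. This jump is annihilated by polynomials orthogonal on an arc, and those belong to the $\beta=2$ theory. The choice of the average is borrowed from conformal field theory: it uses Felder's nilpotent screening operators \cite{Fel}, Jack polynomials as singular vectors \cite{MY}, and the $\mathfrak{sl}_2$ doublet of the $(p,q)$ triplet algebra \cite{FGST,TsW}. A link between the $(1,k)$ theories and Riemann--Hilbert problems is developed in Ref.\,\cite{BGS}. We prove directly what we need from these ideas.

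Section 2 sets up the J\'anossy density, its Ward identities, and the sine-kernel functions that will serve as coefficients. Section 3 states the theorem and derives the linear system from an orthogonality relation, which is proved in Sect.\,4. Section 5 treats the boundary conditions, and Sect.\,6 returns to the gap ratio.

\medskip\noindent
{\it 2. J\'anossy density for the $\mathit{Sine}_\beta$ process.}
Fix $k\ge1$ and $\beta=2\kappa$, with $\kappa=p/q$ in lowest terms. Let $\cdots<\lambda_n<\lambda_{n+1}<\cdots$ be the $\mathrm{Sine}_\beta$ process \cite{VV}, the bulk limit of the Gaussian $\beta$-ensemble. It is simple and stationary, and we scale it to mean spacing $\pi$. On the chamber $\cC=\{x_0<\cdots<x_k\}$ define a measure $J$ by
\begin{align}
\int\chi\,J=\mathbb E\sum_n\chi(\lambda_n,\ldots,\lambda_{n+k}),\qquad \chi\in C_c^\infty(\cC).
\label{J}
\end{align}
Its density, also written $J$, is the J\'anossy density for finding levels at $x_0,\ldots,x_k$ and no others in $I=[x_0,x_k]$.

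We approximate the process by the circular $\beta$-ensemble: $N$ points with density proportional to $\prod_{i<j}|\sin((\lambda_i-\lambda_j)/N)|^\beta$, continued with period $\pi N$. It converges in law to $\mathrm{Sine}_\beta$ \cite{KS,Nak}. Put
\begin{align}
\epsilon=\frac{2i}N,\quad \omega=-\frac1\epsilon,\quad z(u)=1+\epsilon u,\quad
y(x)=\frac{e^{\epsilon x}-1}{\epsilon},\quad t_n=\sum_{j=0}^{N-1}y_j^n-N\omega^n,
\end{align}
where $y_j=y(\lambda_j)$. The $y_j$ lie on the circle $|z|=1$ with centre $\omega$, and $y(x)\to x$ as $N\to\infty$. For $f\in\mathbb C[t_1,t_2,\ldots]$, let $\langle f\rangle_N(x)$ be the density defined as in Eq.\,(\ref{J}) for the circular ensemble, with $f$ inserted in the expectation.

Give $t_n$ the weight $n$, and note that $t_0=0$. For $m\ge0$ define the operators
\begin{align}
&X_m=\sum_{i=0}^kx_i^m\d_{x_i},\qquad \cL_m=\sum_{i=0}^k\d_{x_i}\circ x_i^m,\qquad \Lambda_m=i\beta t_m+\Lambda_m',\nonumber\\
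&\Lambda_m'=(1-\kappa)m\,t_{m-1}+\kappa\sum_{j+l=m-1}t_jt_l+\sum_{n\ge1}n\,t_{n+m-1}\frac{\d}{\d t_n}.
\end{align}
For $m_1\ge\cdots\ge m_l\ge1$, the polynomial $\Lambda_{m_1}\cdots\Lambda_{m_l}1$ equals $(i\beta)^lt_{m_1}\cdots t_{m_l}$ plus terms of lower weight. These polynomials therefore form a basis, and we define a linear map from polynomials to differential operators by
\begin{align}
D[\Lambda_{m_1}\cdots\Lambda_{m_l}1]=\cL_{m_1}\cdots\cL_{m_l},\qquad D[1]=1.
\end{align}

\begin{lemma}
We have $D[\Lambda_mf]=\cL_mD[f]$ for $m\ge1$. The same holds for $m=0$ on distributions annihilated by $\cL_0$. Moreover $\cL_0J=0$, and if $f_N\to f$ with bounded weight, then $\langle f_N\rangle_N\to D[f]J$ as distributions on $\cC$.
\end{lemma}

\begin{proof}
The vector field $V_m=\sum_jy_j^m\d_{\lambda_j}=\sum_jy_j^mz_j\d_{y_j}$, where $z_j=z(y_j)$, is tangent to the collision hyperplanes. Its divergence with respect to the circular ensemble is
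\[
\sum_jmy_j^{m-1}z_j+\frac\kappa2\sum_{i\ne j}(z_i+z_j)\frac{y_i^m-y_j^m}{y_i-y_j}.
\]
Rewriting this in the $t_n$, we find that the Lie derivative along $V_m$ acts on $f$ times the probability measure by
\[
\Lambda_{m,N}=\Lambda_m+\epsilon\bigl((\kappa-1)t_m+\Lambda'_{m+1}\bigr).
\]
We have $[V_m,V_n]=(n-m)(V_{m+n-1}+\epsilon V_{m+n})$, and $t_1,\ldots,t_N$ are algebraically independent. Letting $N\to\infty$ gives $[\Lambda_m,\Lambda_n]=(n-m)\Lambda_{m+n-1}$. The $\cL_m$ obey the same relations, and $\Lambda_01=0$. Reordering products proves the first two assertions. Stationarity gives $\cL_0J=0$.

The sum in Eq.\,(\ref{J}) is continuous at simple configurations and is bounded by a constant times the number of points in a fixed interval. That number converges in law and has the same mean as its limit, so it is uniformly integrable. Hence $\langle1\rangle_N\to J$. Integration by parts gives
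\[
\langle\Lambda_{m,N}f\rangle_N=\sum_i\d_{x_i}\bigl(y(x_i)^m\langle f\rangle_N\bigr).
\]
In bounded weight, the polynomials $\Lambda_{m_1,N}\cdots\Lambda_{m_l,N}1$ converge to our basis. Expanding $f_N$ in them proves the last assertion.
\end{proof}

The coefficients of our equations come from the sine kernel of bandwidth $p$. Let $\bar x=(x_0+x_k)/2$ and $e_\pm(u)=e^{\pm ip(u-\bar x)}$. For polynomials $A,B$, let $h$ be the entire function that solves
\begin{align}
h(u)=e_+(u)A(u)+e_-(u)B(u)+\int_I\frac{\sin p(u-v)}{\pi(u-v)}\,h(v)\,dv.
\label{h}
\end{align}
It exists and is unique because the integral operator has norm less than one on $L^2(I)$. It splits as $h=e_+h_++e_-h_-$, where
\begin{align}
h_+(u)=A(u)+\int_I\frac{e_-(v)h(v)\,dv}{2\pi i(u-v)},\qquad
h_-(u)=B(u)-\int_I\frac{e_+(v)h(v)\,dv}{2\pi i(u-v)}.
\end{align}
Let $E_+$ and $E_-$ be the solutions for $(A,B)=(1,0)$ and $(0,1)$, and put $\varphi_j=E_+(x_j)$. By symmetry $E_-(x_j)=\bar\varphi_j$ and $\varphi_0=\bar\varphi_k$. Let $\fR$ be the complex algebra generated by the $x_j$, $(x_j-x_l)^{-1}$, $\varphi_j$ and $\bar\varphi_j$. The next lemma is a form of the classical theory \cite{JMMS,IIKS,TW}.

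\begin{lemma}
The algebra $\fR$ is stable under all $\d_{x_j}$. For fixed $A,B$ it contains the Taylor coefficients of $h$ at each $x_j$ and the Laurent coefficients of $h_\pm$ at infinity. Along any ray $x=s\xi$,
\begin{align}
s\frac{d\varphi_j}{ds}=ip(x_j-\bar x)\varphi_j+\frac{\mathrm{Im}\,\varphi_k^2}{\pi}\,\bar\varphi_j,\qquad \varphi_j|_{s=0}=1.
\label{PV}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathsf m(u)=1+O(1/u)$ be the matrix whose rows are the pairs $(h_+,h_-)$ of $E_+$ and $E_-$. Put $\mathsf E=\mathsf m\,\mathrm{diag}(e_+,e_-)$. Its columns add up to $E=(E_+,E_-)^T$ and jump across $I$ by $\mp E$. Near $x_k$ the first column is $-(2\pi i)^{-1}E\log(u-x_k)$ plus a holomorphic vector, and near $x_0$ the sign is reversed. Liouville's theorem gives $\det\mathsf E=1$ and
\begin{align*}
(\d_u\mathsf E)\mathsf E^{-1}&=ip\tau+\frac{\Xi_k}{u-x_k}-\frac{\Xi_0}{u-x_0},\\
(\d_{x_k}\mathsf E)\mathsf E^{-1}&=-\frac{ip\tau}2-\frac{\Xi_k}{u-x_k},\qquad
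(\d_{x_0}\mathsf E)\mathsf E^{-1}=-\frac{ip\tau}2+\frac{\Xi_0}{u-x_0}.
\end{align*}
Here $\tau=\mathrm{diag}(1,-1)$ and $\Xi_jw=-(2\pi i)^{-1}\det(w,E(x_j))E(x_j)$. These equations imply Eq.\,(\ref{PV}) and the stability of $\fR$.

The first equation determines the Taylor coefficients of $E$ at each $x_j$ recursively. This includes the endpoints, since $\Xi_0,\Xi_k$ are nilpotent. At infinity, its order $u^{-n}$ gives the off-diagonal part of the $n$th coefficient of $\mathsf m$, and its order $u^{-n-1}$ gives the diagonal part. All these coefficients thus lie in $\fR$. Finally, for polynomials $A_1,B_1$, the function $A_1E_++B_1E_-$ solves Eq.\,(\ref{h}) with $(h_+,h_-)=(A_1,B_1)\mathsf m$. Choosing for $(A_1,B_1)$ the polynomial part of $(A,B)\mathsf m^{-1}$ gives the general $h$.
\end{proof}

For $j=k$, Eq.\,(\ref{PV}) is a closed equation in the length of $I$. It is the first-order form of the Painlev\'e V equation of Ref.\,\cite{JMMS}. The remaining equations are linear.

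\medskip\noindent
{\it 3. Linear system.}
Let $d=p$ if $q=1$, and let $d$ be the least even integer $\ge pq$ otherwise. Put $\sigma(u)=\prod_{j=0}^k(u-x_j)$ and
\begin{align}
L&=(q-1)(2p-1),& b&=pq-1-(k+1)L,\nonumber\\
c&=(k+1)d-b,& M&=c+1+(k+1)L.
\end{align}
For even $\beta$ these are $L=0$, $b=p-1$, $c=kp+1$ and $M=kp+2$. For $q\ge2$ we have $b<0$.

For $w$ holomorphic near $0$ with $w(0)\ne0$, and $v_a=\varrho e^{i\theta_a}$ with $\varrho$ small, set
\begin{align}
\Theta[w]=\int_{[0,2\pi]^{q-1}}\prod_{a<a'}|e^{i\theta_a}-e^{i\theta_{a'}}|^\beta\prod_{a=1}^{q-1}v_a^{1-2p}\,\frac{w(v_a)}{w(0)}\,d\theta_a,
\end{align}
so that $\Theta=1$ for $q=1$. By rotation invariance, $\Theta$ is a polynomial in the Taylor coefficients of $w/w(0)$. It is homogeneous of degree $L$ when the $n$th coefficient is given degree $n$. It therefore makes sense for formal series too.

The constant $\Theta_0=\Theta[e^{i\beta v}]$ is nonzero. Indeed, the Jack polynomials with parameter $1/\kappa$ are orthogonal for the weight above, and $(\prod v_a)^{2p-1}$ is one of them. Every Jack polynomial of degree $L$ occurs in $(\sum v_a)^L$ with a positive coefficient \cite[Sect.\,VI.10]{Mac}.

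With $F(u)=\exp(-\sum_{n\ge1}t_nu^{-n}/n)$, define polynomials $g_m$ and $\gamma_m$ by
\begin{align}
\sum_{m\ge0}\frac{g_m}{u^m}=F(u)^{-p},\qquad
\sum_{m\ge0}\frac{\gamma_m}{u^m}=F(u)^{-p}\,\Theta\bigl[v\mapsto e^{i\beta v}F(u+v)^\beta\bigr].
\label{gamma}
\end{align}
In $F(u+v)/F(u)$ each $t_n$ comes with at least $n+1$ powers of $1/u$. Hence $\gamma_m-\Theta_0g_m$ has weight less than $m$.

Call a solution $h$ of Eq.\,(\ref{h}) \emph{admissible} if $\deg B<b$ (so $B=0$ when $b\le0$) and
\begin{align}
h(u)=O((u-x_j)^d)\quad(0\le j\le k),\qquad \int_Iv^le_+(v)h(v)\,dv=0\quad(0\le l<-b).
\label{adm}
\end{align}
To such an $h$ we attach the differential operator
\begin{align}
\cD^h=\sum_{m\ge0}a_m(x)D[\gamma_m],\qquad a_m=\text{coefficient of }u^{m-1}\text{ in }\sigma(u)^Lh_+(u)\text{ at }u=\infty.
\end{align}
The sum is finite. For $j=0,\ldots,k-1$ take $A=u^{c+j}+A_0$ with $\deg A_0<c$. Then (\ref{adm}) is a square linear system for the coefficients of $A_0$ and $B$. Its determinant $T(x)$ lies in $\fR$ and does not depend on $j$. Where $T\ne0$ we call the resulting operator $\cD_j$. Its coefficients lie in $\fR[1/T]$, and its top term is $D[\gamma_{M+j}]$.

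\begin{lemma}
For each $\xi\in\cC$, $T(s\xi)\ne0$ for small $s>0$. The coefficients $a_m(s\xi)$ of $\cD_j$ are analytic in $(s,\xi)$ near $s=0$, and their values at $s=0$ do not depend on $\xi$.
\end{lemma}

\begin{proof}
Let $q=1$. Write (\ref{adm}) as $\oint u^lh\,\sigma^{-p}du=0$ for $0\le l<(k+1)p$. In this form the system is analytic near $x=0$, where it says $e^{2ipu}A+B=O(u^{(k+1)p})$. Differentiating $p-1$ times gives $(\d_u+2ip)^{p-1}A=O(u^c)$. If $\deg A<c$, this forces $A=B=0$, so the system is nonsingular at $x=0$. For later use, the solution with $j=0$ is
\begin{align}
h_+|_{x=0}=\Bigl(1+\frac{\d_u}{2ip}\Bigr)^{1-p}u^c.
\label{pade}
\end{align}

Let $q\ge2$, and put $\tilde A(v)=s^{-c-j}A(sv)$. The rescaled system for $\tilde A$ is analytic at $s=0$. There it says that $\tilde A$ is divisible by $\prod_l(v-\xi_l)^d$ and orthogonal on $[\xi_0,\xi_k]$ to all polynomials of degree less than $-b$. If $\deg\tilde A<c$, the quotient has degree less than $-b$. It must then vanish, because $d$ is even. The system is again nonsingular, and $\sigma^Lh_+$ reduces to $u^{M+j-1}$ at $s=0$.
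\end{proof}

Define the \emph{indicial polynomial} $\cI(\nu)$ from $\cD_0$ by evaluating the $a_m$ at $s=0$, replacing $\cL_1$ by $\nu$, and replacing $\cL_2,\cL_3,\ldots$ by $0$. It has degree $M$, since $t_1^M$ occurs in $g_M$. Let $\rho_n$ be the $n$-point correlation function of the process, and put $\nu_n=n+\kappa n(n-1)$ and $|I|=x_k-x_0$.

\begin{theorem}
Let $\beta=2p/q>0$ be rational, let $k\ge1$, and put $n_*=\binom{M+k-1}{k}$.

{\rm(a)} The J\'anossy density $J$ is real analytic on $\cC$. Where $T\ne0$ it satisfies
\begin{align}
\cL_0J=0,\qquad \cD_0J=\cdots=\cD_{k-1}J=0.
\label{system}
\end{align}

{\rm(b)} The local solution space of (\ref{system}) has dimension at most $n_*$. There are monomials $f_1=1,f_2,\ldots,f_{n_*}$ and a matrix $\mathcal A$ over $\fR[1/T]$ such that, for every solution $W$, the vector $Y=(D[f_\alpha]W)_\alpha$ satisfies
\begin{align}
s\frac{dY}{ds}=\mathcal A(s\xi)\,Y
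\label{ode}
\end{align}
along each ray $x=s\xi$. The matrix $\mathcal A(s\xi)$ is analytic at $s=0$, with a value independent of $\xi$.

{\rm(c)} Choose $n\ge k+1$ so that $\nu_{n+1}$ exceeds the real part of every root of $\cI$. Then $J$ is the only analytic solution of (\ref{system}) on $\cC$ such that, almost everywhere in $|I|\le1$,
\begin{align}
J(x)=\sum_{m=0}^{n-k-1}\frac{(-1)^m}{m!}\int_{I^m}\rho_{k+1+m}(x,v)\,d^mv+O(|I|^{\nu_{n+1}-k-1}).
\label{bc}
\end{align}

{\rm(d)} If $\beta=2p$ is even, then $J$ is the only analytic solution on $\cC$ such that, for $|I|\le1$,
\begin{align}
J(x)&=C_{k+1}\prod_{i<j}(x_j-x_i)^\beta+O(|I|^{pk(k+1)+1}),\label{bceven}\\
C_n&=\frac{\beta^{\kappa n(n-1)}\Gamma(1+\kappa)^n}{\pi^n}\prod_{j=0}^{n-1}\frac{\Gamma(1+j\kappa)}{\Gamma(1+(n+j)\kappa)}.\nonumber
\end{align}
In this case $J(s\xi)$ is a convergent power series in $s$ near $0$, and $\cD_0J=0$ determines its coefficients recursively from the first one.
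\end{theorem}

The equations are instances of the following relation.

\begin{proposition}
Let $A=u^n+A_0$, where $A_0$ and $B$ range over the spans of fixed sets of monomials, of degrees less than $n$ and $b$ respectively. Suppose that (\ref{adm}) is a nonsingular square system for them on an open set $U\subset\cC$. Then its solution $h$ gives $\cD^hJ=0$ on $U$, in the sense of distributions.
\end{proposition}

\begin{proof}[Proof of (a) and (b), given the Proposition]
Lemma 1 and the Proposition give (\ref{system}) for the distribution $J$.

Let $W$ be any distribution solution. Let $\mathfrak O$ be the smallest algebra that contains the $x_j$ and the coefficients $a_m$ and is stable under $X_1,X_2,\ldots$. Let $\mathcal N_n$ be the $\mathfrak O$-span of the $D[f]W$ with $f$ of weight at most $n$. For $m\ge1$ and $f$ of weight $n$, Lemma 1 gives
\[
\cL_m\mathcal N_n\subset\mathcal N_{n+m},\qquad i\beta D[t_mf]W-\cL_mD[f]W\in\mathcal N_{n+m-1}.
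\]
Call a homogeneous $f$ of weight $n$ \emph{reducible} if $D[f]W\in\mathcal N_{n-1}$. By the last display, the reducible polynomials span an ideal. It contains $g_M,\ldots,g_{M+k-1}$, by (\ref{system}). It also contains $t_n$ for $n>k$. Indeed, dividing $u^n$ by $\sigma(u)$ expresses $X_n$ through $X_0,\ldots,X_k$ with polynomial coefficients, so $\cL_nW\in\mathcal N_k$.

Set $t_n=0$ for $n>k$. Then $mg_m=p\sum_{n=1}^kt_ng_{m-n}$. At a common zero of $g_M,\ldots,g_{M+k-1}$ all later $g_m$ vanish. The function $\exp(p\sum_{n\le k}t_nu^{-n}/n)$ is then a polynomial in $1/u$, which forces $t=0$. So these $k$ polynomials form a regular sequence in $\mathbb C[t_1,\ldots,t_k]$, and the quotient has dimension $M(M+1)\cdots(M+k-1)/k!=n_*$.

Let $f_1=1,\ldots,f_{n_*}$ be a monomial basis of the quotient. By induction on the weight, every $D[f]W$ is an $\mathfrak O$-combination of the $D[f_\alpha]W$. Only the equations were used, so the coefficients do not depend on $W$. In particular $\cL_mY=\mathcal A_mY$ for $0\le m\le k$, with matrices over $\mathfrak O$. Since $\cL_1=s\d_s+k+1$, this gives Eq.\,(\ref{ode}). The stated properties of $\mathcal A$ hold for all elements of $\mathfrak O$, by Lemmas 2 and 3 and the formula $X_m=s^{m-1}\sum_j\xi_j^m\d_{\xi_j}$.

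Inverting a Vandermonde matrix, we obtain $\d_{x_j}Y=\Omega_jY$ for all $j$, with analytic $\Omega_j$. A distribution solution of such a system is analytic, and is determined by its value at one point. This proves (b), and the analyticity of $J$ where $T\ne0$.

Finally, let $x$ be any point of $\cC$. The functionals (\ref{adm}) are linearly independent on $C^d(I)$. The functions $h$ with $B=0$ are dense in that space, because polynomials are dense and Eq.\,(\ref{h}) is invertible there. Some finite set of monomials for $A_0$ therefore gives a nonsingular square system near $x$. Apply the Proposition with $k$ consecutive large values of $n$, and repeat the argument with a larger $M$. This shows that $J$ is analytic at $x$.
\end{proof}

\medskip\noindent
{\it 4. Orthogonality relation.}
We begin with a local computation. Let $w$ be continuous on $|v|\le\varrho$ and holomorphic inside, with $w(0)\ne0$. For a functional $\Phi$ of such functions and a real number $\eta$, define
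\begin{align}
Q^\eta_m\Phi[w]=\int\prod_{a<a'}|v_a-v_{a'}|^\beta e^{i\kappa(\theta_a+\theta_{a'})}\;
\Phi\Bigl[w\prod_{a=1}^m(1-\cdot/v_a)^\beta\Bigr]\prod_{a=1}^mv_a^\eta\,w(v_a)\,dv_a.
\end{align}
Here $v_a=\varrho e^{i\theta_a}$ and $v_a^\eta=\varrho^\eta e^{i\eta\theta_a}$, and the domain is $\theta_*<\theta_1<\cdots<\theta_m<\theta_*+2\pi$. For two points of this loop,
\begin{align}
v^\beta(1-v'/v)^\beta=e^{-i\pi\kappa\,\mathrm{sgn}(\theta'-\theta)}\,|v-v'|^\beta e^{i\kappa(\theta+\theta')}.
\label{phase}
\end{align}
Summing over the position of one point among $m$ others, we get
\begin{align}
Q_m^{\eta+\beta}Q_1^\eta=[m+1]\,Q^\eta_{m+1}=Q_1^{\eta+m\beta}Q_m^\eta,\qquad [m+1]=\sum_{j=0}^me^{i\pi\kappa(m-2j)}.
\label{shuffle}
\end{align}
For $q\ge2$, the number $[m]=\sin(\pi\kappa m)/\sin(\pi\kappa)$ vanishes exactly when $q\mid m$.

A \emph{field of level} $\ell$ is a polynomial in the Taylor coefficients of $w/w(0)$ that is homogeneous of degree $\ell$ in the sense of Sect.\,3. A field of negative level is zero.

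\begin{lemma}
Let $\Phi$ be a field of level $\ell$ and let $\eta\in\mathbb Z$. If $q\ge2$, assume that $Q_1^\eta\Phi=0$ identically. Then $Q_m^\eta\Phi=0$ for $q\nmid m$. For $q\mid m$, $Q_m^\eta\Phi[w]$ is $w(0)^m$ times a field of level $\ell-m(1+\eta)-\kappa m(m-1)$, independent of $\varrho$ and $\theta_*$.
\end{lemma}

\begin{proof}
The first claim follows from the first identity in (\ref{shuffle}). Now let $q\mid m$. The integral does not depend on $\theta_*$. For $q=1$ this holds because the integrand is symmetric and periodic. For $q\ge2$, the derivative in $\theta_*$ consists of two boundary terms. By Eq.\,(\ref{phase}), each is a multiple of $Q^\eta_{m-1}\Phi[w(1-\cdot/v_*)^\beta]=0$, where $v_*=\varrho e^{i\theta_*}$.

By approximation we may assume that $w$ is holomorphic beyond the circle. Expand the integral in the Taylor coefficients of $w/w(0)$. The part of degree $\ell'$ depends on $\varrho$ and $\theta_*$ through the integer power $v_*^{\ell'-\ell+m(1+\eta)+\kappa m(m-1)}$. Only the zeroth power can survive.
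\end{proof}

\begin{lemma}
There is a field $\Theta'$ of level $L+p-q$ such that, for all $m\ge1$,
\begin{align}
Q_m^{-p}\Theta[w]=\delta_{mq}\,w(0)^q\,\Theta'[w],\qquad Q_m^p\Theta'=0.
\label{doublet}
\end{align}
\end{lemma}

\begin{proof}
Let $q\ge2$ and $\eta_0=-p-(q-1)\beta$. Since $\eta_0+\kappa(q-2)+1=1-2p$, the functional $Q_{q-1}^{\eta_0}1$ is a nonzero multiple of $w(0)^{q-1}\Theta$. The second identity in (\ref{shuffle}) and $[q]=0$ give $Q_1^{-p}\Theta=0$.

Lemma 4 thus applies to $\Theta$ for every $q$. The level for $m=jq$ is $L+j(p-q)-j(j-1)pq$. For $j=1$ this defines $\Theta'$, and for $j\ge2$ it is at most $1-3q<0$. If $q\ge2$, then $Q_{q+1}^{-p}\Theta=0$ and (\ref{shuffle}) give $Q_1^p\Theta'=0$. So Lemma 4 applies to $\Theta'$ with $\eta=p$, and all the resulting levels are again at most $1-3q$.
\end{proof}

\begin{proof}[Proof of the Proposition]
Fix $x\in U$ and a large $N$. Put $y_j=y(x_j)$ for $0\le j\le k$, and $\sigma_N(u)=\prod_{j\le k}(u-y_j)$. Let $I_N$ be the arc $y(I)$, and let $\Gamma$ be the complementary arc, from $y_k$ to $y_0$. For ordered points on the circle, the probability density is a constant multiple of
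\[
\Omega=\prod_{i<j}(y_j-y_i)^\beta\prod_jz(y_j)^{-\kappa(N-1)-1}
\]
with respect to $\prod dy_j$. Up to a nonzero factor independent of $f$, $\langle f\rangle_N$ is therefore the integral of $f\Omega$ over the remaining points, ordered along $\Gamma$. Consider
\begin{align}
\Psi(u)=\Bigl\langle\prod_j(u-y_j)^{-p}\;\Theta[H(u+\cdot)]\Bigr\rangle_N,\quad
H(u)=z(u)^{-\kappa(N-1)-1}\prod_j(u-y_j)^\beta,
\end{align}
where the products run over all $N$ points. The inserted function is rational. Thus $\Psi$ is meromorphic off $\Gamma$, with poles of order at most $L$ at $\omega$ and at most $p+L$ at $y_1,\ldots,y_{k-1}$.

The integrand is holomorphic and vanishes when two points collide. By Stokes' theorem, $\Psi(u)$ is unchanged when $\Gamma$ is deformed through simple arcs with the same endpoints that avoid $u$, $\omega$ and $y_1,\ldots,y_{k-1}$.

\emph{Step 1: the jump.}
Take $u$ just outside the circle, near an interior point of $\Gamma$. To continue $\Psi$ from the inside to $u$, push $\Gamma$ past $u$. Then shrink the new arc onto $\Gamma$ together with a small counterclockwise circle centred at $u$ and tangent to $\Gamma$. Split the ordered integral according to the number $m$ of points on the small circle. The term $m=0$ is $\Psi(u)$.

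For $m\ge1$, fix the other points. The integral over the small circle is a constant times $Q_m^{-p}\Theta[w]$, where $w$ is a branch of $H(u+\cdot)$ formed from the other points. By (\ref{doublet}), only $m=q$ contributes. The exponent $q\beta=2p$ is even and $q\kappa$ is an integer. Hence $w(0)^q$ depends neither on the branch nor on which points precede the small circle, and the other points recombine into one ordered integral along $\Gamma$. The jump of $\Psi$ is therefore a constant multiple of
\begin{align}
R(u)=z(u)^{-p(N-1)-q}\int\Omega\,\prod_j(u-y_j)^p\;\Theta'[H(u+\cdot)].
\end{align}
Here $\Omega$, $H$ and the product involve $N-q$ points, including the fixed ones, and the exponent of $z$ in $\Omega$ and $H$ is unchanged. The same argument, with the second identity in (\ref{doublet}), shows that $R$ has no jump across $\Gamma$.

\emph{Step 2: the singular points.}
Let $u$ approach an endpoint $y_*$ of $\Gamma$, and put $\delta=|u-y_*|$. Replace $\Gamma$ by a fixed nearby circular arc with the same endpoints, lying on the side of the circle opposite to $u$. On this arc $|u-y|\ge\mathrm{const}\cdot\max(\delta,|y-y_*|)$. A field of level $\ell$, evaluated on $H(u+\cdot)$, is then $O(\delta^{-\ell})$. This gives $R=O(\delta^{q-L})$, and the same bound is immediate at $y_1,\ldots,y_{k-1}$.

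For $\Psi$, let $\delta_1\le\delta_2\le\cdots$ be the distances of the integration points from $y_*$. Then $\Omega=O(\prod_j\delta_j^{\beta j})$. For $j\ge q$ the factor $\delta_j^{\beta j}$ absorbs the corresponding $|u-y|^{-p}$. The first $q-1$ points and $y_*$ itself each contribute $O(\delta^{-p})$. Hence
\begin{align}
\Psi(u)=O(\delta^{-pq-L}).
\label{end}
\end{align}

The pole of $R$ at $\omega$ has order at most $p(N-1)+q+(L+p-q)=pN+L$. At infinity $R=O(u^{-pq-L})$. So $R$ is rational, and
\begin{align}
z^{L+1}\sigma_N^LR\in\mathrm{span}\{z^{-j}:\ b\le j\le pN-1\}.
\label{band}
\end{align}

\emph{Step 3: orthogonal polynomials.}
Consider the equation
\begin{align}
h_N(u)=z(u)^{pN}A_N(u)+e^{2ip\bar x}B_N(u)
+\int_{I_N}\frac{\bigl(\frac{z(u)}{z(v)}\bigr)^{pN}-\bigl(\frac{z(u)}{z(v)}\bigr)^{b}}{2\pi i(u-v)}\,h_N(v)\,dv,
\label{hN}
\end{align}
where $A_N,B_N$ have the form prescribed for $A,B$. We require that $h_N$ vanish to order $d$ at $y_0,\ldots,y_k$, and that $\int_{I_N}v^lh_N\,dv=0$ for $0\le l<-b$.

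As $N\to\infty$ we have $z\to1$ and $z^{pN}\to e^{2ipu}$. The equation and the conditions then become (\ref{h}) and (\ref{adm}) for the function $e^{-ip(u+\bar x)}h_N$. After parametrizing $I_N$ by $[0,1]$, the convergence is holomorphic in $x$ and uniform on a complex neighbourhood of each point of $U$. The limiting problem is nonsingular. So $h_N$ exists for large $N$, and the Laurent coefficients of
\[
h_{+,N}(u)=A_N(u)+\int_{I_N}\frac{z(v)^{-pN}h_N(v)\,dv}{2\pi i(u-v)}
\]
converge to those of $h_+$, together with all their $x$-derivatives.

The kernel in Eq.\,(\ref{hN}) is that of the orthogonal projection $\Pi$ onto $\mathrm{span}\{z^j:b\le j\le pN-1\}$ on the circle. The first two terms of (\ref{hN}) are annihilated by $\Pi$. Hence $\Pi h_N=\Pi(1_{I_N}h_N)$, that is, $\Pi(1_\Gamma h_N)=0$. By (\ref{band}),
\begin{align}
\int_\Gamma h_N\,\sigma_N^L\,z^LR\,du=0.
\label{orth}
\end{align}
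When $b<0$, the moment conditions remove the negative powers of $z$ from $h_N$. So $h_N$ is a polynomial in all cases. It follows that $h_N\sigma_N^Lz^L\Psi$ is holomorphic off $\Gamma$. It is bounded at the endpoints, by (\ref{end}) and $d\ge pq$. By Cauchy's theorem and (\ref{orth}), its residue at infinity is zero.

\emph{Step 4: the limit.}
We have $\prod_j(u-y_j)=(u-\omega)^NF(u)$, and therefore
\[
z^n(\log H)^{(n)}=(-1)^{n-1}(n-1)!\,(\kappa N+\kappa-1)\epsilon^n+\beta(u^{-1}+\epsilon)^n\,u^n(\log F)^{(n)}.
\]
This is a power series in $1/u$, and it tends coefficientwise to $i\beta\delta_{n1}+\beta(\log F)^{(n)}$. Since $\Theta$ has level $L$, we obtain
\[
z^L\Psi(u)=(u-\omega)^{-pN}\sum_{m\ge0}\langle\gamma_{m,N}\rangle_N\,u^{-m},
\]
where $\gamma_{m,N}$ has weight at most $m$ and tends to the polynomial $\gamma_m$ of Eq.\,(\ref{gamma}).

At infinity $h_N=z^{pN}h_{+,N}+O(u^{|b|})$. For large $N$ the remainder does not contribute to the residue. Hence the coefficient of $u^{-1}$ in $\sigma_N^Lh_{+,N}\sum_m\langle\gamma_{m,N}\rangle_Nu^{-m}$ vanishes. This coefficient is a sum with a fixed number of terms. By Lemma 1 and Step 3 it converges to $\cD^hJ$.
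\end{proof}

\medskip\noindent
{\it 5. Boundary conditions.}
We first show that $J$ has the stated behaviour. At finite $N$ the correlation functions are
\[
\rho_{n,N}(x)=C_{n,N}\prod_{i<j}\Bigl|N\sin\frac{x_j-x_i}N\Bigr|^\beta S(x),\qquad
S(x)=\frac{\mathbb E\prod_i|Z(x_i)|^\beta}{\mathbb E|Z(0)|^{n\beta}},
\]
where $Z(x)$ is the characteristic polynomial of the circular ensemble of $N-n$ points, evaluated at $e^{\epsilon x}$. H\"older's inequality and rotation invariance give $0\le S\le1$, and $S=1$ on the diagonal. The constant follows from Morris' integral \cite[Ch.\,4]{For}. With the notation $a!=\Gamma(1+a)$,
\[
C_{n,N}=\frac{N!\,(\kappa!)^n}{(N-n)!\,(\pi N)^n}\prod_{j=0}^{n-1}\Bigl(\frac2N\Bigr)^{\beta j}\frac{(j\kappa)!\;((N+j)\kappa)!}{((n+j)\kappa)!\;((N-j)\kappa)!}\longrightarrow C_n.
\]
By Fatou's lemma, $\rho_n$ exists and is at most $C_n\prod_{i<j}|x_j-x_i|^\beta$. The Bonferroni inequalities bound the error in (\ref{bc}) by the first omitted term, which is $O(|I|^{\nu_{n+1}-k-1})$.

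If $\beta$ is even, $S$ is a trigonometric polynomial with frequencies at most $\beta$ in each variable. Bernstein's inequality gives $S=1+O(|I|)$, uniformly in $N$. Apply the first Bonferroni inequality at finite $N$ and let $N\to\infty$. This proves (\ref{bceven}).

Now let $W\ne0$ be an analytic solution of (\ref{system}) on $\cC$. Equation (\ref{ode}) has a regular singularity at $s=0$, with a residue matrix independent of $\xi$. Frobenius' method gives a convergent expansion
\begin{align}
W(s\xi)=\sum_\mu s^\mu P_\mu(\xi;\log s).
\label{frob}
\end{align}
Here $\mu$ runs over finitely many progressions of step one, and $P_\mu$ is a polynomial in $\log s$ with coefficients analytic in $\xi$. The series may be differentiated termwise.

Since $\cL_m$ raises the degree of homogeneity by $m-1$, Lemma 3 shows that $\cD_0$ equals $\cI(s\d_s+k+1)$ plus terms that raise the power of $s$. If $\mu$ has the least real part among the exponents present in (\ref{frob}), it follows that $\cI(\mu+k+1)=0$. So $W$ cannot be $O(s^{\nu-k-1})$ when $\nu$ exceeds the real parts of all roots of $\cI$. Applying this to the difference of two solutions proves (c).

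For (d) we compute $\cI$ when $q=1$. With $G=F^{-p}$, direct differentiation gives
\[
\sum_{m\ge1}u^{-m-1}\Lambda_mG=p^{-1}G''-2iG'+u^{-1}G'.
\]
By Lemma 1, the operators $G_n=D[\gamma_n]$ thus obey $G_0=1$ and
\begin{align}
2i(n+1)G_{n+1}=\Bigl(\cL_1-\frac{n(n+1-p)}p\Bigr)G_n+\sum_{m=2}^{n+1}\cL_mG_{n+1-m}.
\label{rec}
\end{align}
Define $\alpha,\alpha'$ by $\alpha+\alpha'=1-p$ and $\alpha\alpha'=-p\nu$. The substitution that defines $\cI$ turns $G_n$ into $(-2ip)^{-n}(\alpha)_n(\alpha')_n/n!$. Together with Eq.\,(\ref{pade}), this gives
\[
\frac{(-2ip)^M}{(M-1)!}\,\cI(\nu)=\sum_{n=1}^M\frac{(p-1)_{M-n}}{(M-n)!}\,\frac{(\alpha)_n(\alpha')_n}{n!\,(n-1)!}
=\frac{(-\alpha)_M(-\alpha')_M}{M!\,(M-1)!}.
\]
The second equality is $\alpha\alpha'$ times the coefficient of $\zeta^{M-1}$ in Euler's identity
\[
(1-\zeta)^{\alpha+\alpha'}{}_2F_1(1+\alpha,1+\alpha';2;\zeta)={}_2F_1(1-\alpha,1-\alpha';2;\zeta).
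\]
Consequently
\begin{align}
\cI(\nu)\propto\prod_{j=0}^{kp+1}\Bigl(\nu-\frac{j(j+p-1)}p\Bigr).
\end{align}
The largest root is $(k+1)(kp+1)=\nu_{k+1}$, which corresponds exactly to the leading term in (\ref{bceven}). This proves the uniqueness in (d). For $\mathrm{Re}\,\mu>pk(k+1)$ we have $\cI(\mu+k+1)\ne0$, so $\cD_0J=0$ determines $P_\mu$ from the earlier terms. By induction, only integer exponents occur in the expansion of $J$, and there are no logarithms. This completes the proof of the Theorem. \qed

As a check, take $k=1$ and $s=x_1-x_0$. The recursion yields
\begin{align*}
\beta=2:&\quad J=\frac{s^2}{3\pi^2}\Bigl(1-\frac{2s^2}{15}+\frac{s^4}{105}-\frac{s^5}{1350\pi}+\cdots\Bigr),\\
\beta=4:&\quad J=\frac{16s^4}{135\pi^2}\Bigl(1-\frac{8s^2}{35}+\cdots\Bigr).
\end{align*}
These agree with the classical spacing expansions \cite[Ch.\,8]{For}. The term $s^5/(1350\pi)$ is the first one that depends on the integral in Eq.\,(\ref{h}).

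\medskip\noindent
{\it 6. Gap ratio distribution.}
The mean density is $1/\pi$. The joint density of $k$ consecutive spacings and, for $k=2$, the density of their ratio are therefore
\begin{align}
P_{\mathrm c}(s_1,\ldots,s_k)=\pi J(0,s_1,s_1+s_2,\ldots),\qquad
P_{\mathrm r}(r)=\pi\int_0^\infty s\,J(-rs,0,s)\,ds.
\end{align}
The last integral runs along the ray $\xi=(-r,0,1)$. For every rational $\beta$, $P_{\mathrm r}(r)$ is thus one quadrature of the first component of a solution of Eq.\,(\ref{ode}). The only nonlinear input is the case $j=k$ of Eq.\,(\ref{PV}). After rescaling the length of $I$, that equation is the same for all $r$, $k$ and $\beta$. Any zeros of $T$ on the ray are isolated, and the solution is analytic across them by (a). For example, at $\beta=6$ and $k=2$ the operator $\cD_0$ has order $8$, and Eqs.\,(\ref{bceven}) and (\ref{rec}) generate the initial data.

Two limitations remain. The orders and ranks above are upper bounds, and we have not tried to minimize them. When $\beta$ is not even, the boundary condition (\ref{bc}) contains finitely many correlation functions. These are Pfaffians for $\beta=1$ and are given in general by the formula of Ref.\,\cite{AN}, but we have not reduced them to elementary data.

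\end{document}
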